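\documentclass[abstract=true, DIV=14]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\ALG}{\mathsf{ALG}}
\DeclareMathOperator{\cost}{cost}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Computing the price of incrementality in $k$-center clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incremental solution to the discrete $k$-center problem is an ordering of the input points, each prefix of which is compared with the best set of centers of the same size. Gonzalez's ordering is always within a factor $2$ of the optimum, and Kozma recently showed that no smaller factor is possible in the worst case. A given input may still admit a much better ordering. We study the problem of finding the best one.

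For metrics of bounded doubling dimension, including Euclidean space of any fixed dimension, we give a bicriteria approximation scheme. In time $f(\eps)$ times a fixed polynomial, it finds one ordering that, for every $k$, uses at most $(1+\eps)k$ centers and comes within a factor $1+\eps$ of the best ratio attainable on the input. The extra centers are necessary even on the line: without them, it is NP-hard to distinguish ratio $1.01$ from ratio $1.02$. In general metrics, with no extra centers, it is NP-hard to distinguish ratio $1$ from ratio $2$, even if an optimal solution for every $k$ is supplied with the input.
\end{abstract}

\section{Introduction}\label{sec1}

Let $S$ be a set of $n\ge 2$ points with a metric $d$. The \emph{cost} of a set $C\subseteq S$ of centers is
$$\cost(C)=\max_{x\in S} d(x,C),$$
and the (discrete) $k$-center problem asks for a set of $k$ centers of minimum cost. We write $\OPT_k$ for this minimum. If centers are opened one at a time and their final number is unknown, a solution is an \emph{ordering} of $S$. We write $\ALG_k$ for the cost of its first $\min\{k,n\}$ points. The \emph{ratio} of the ordering is
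$$\cR=\max_{1\le k<n}\frac{\ALG_k}{\OPT_k}.$$

The farthest-point ordering of Gonzalez~\cite{Gon85} has $\cR\le 2$. Kozma~\cite{Koz26} constructed point sets on the line whose best ratio is arbitrarily close to $2$. Thus the worst-case \emph{price of incrementality} is $2$, whatever the running time.

In this setting the whole input is known in advance, so one can ask for more than a worst-case guarantee. Let $\cR^*(S)\in[1,2]$ be the smallest ratio of an ordering of $S$. This is the price that the geometry of $S$ actually imposes. The farthest-point ordering need not come near it: on the points $-1,0,1$, started at an endpoint, it has ratio $2$, whereas $\cR^*=1$. We consider the following question.

\smallskip
\textbf{\emph{Can one efficiently find an ordering that is nearly best possible for the given input?}}
\smallskip

Our main result gives a positive answer in low-dimensional spaces, if an arbitrarily small fraction of extra centers is allowed. A metric has \emph{doubling constant} $\lambda$ if each of its balls can be covered by $\lambda$ balls of half the radius. For subsets of Euclidean space, $\lambda$ is bounded in terms of the dimension. Throughout, $N$ is the encoding length of the input.

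\begin{theorem}\label{thm1}
There is a deterministic algorithm that, given $\eps>0$ and a metric $S$ with doubling constant at most $\lambda$, finds in time $f(\eps,\lambda)\cdot N^{O(1)}$ an ordering with
$$\ALG_{\lfloor(1+\eps)k\rfloor}\le(1+\eps)\cdot\cR^*(S)\cdot\OPT_k\qquad\text{for all } 1\le k<n.$$
\end{theorem}

There is no additive term in the number of centers, so for $k<1/\eps$ no extra center is used. The algorithm in fact handles any prescribed list of budgets and radii (Theorem~\ref{thm:targets}).

For a single value of $k$, the problem on the line can be solved exactly in linear time after sorting~\cite{Fre91}. One might therefore hope to do without the extra centers there. This is not possible unless $P=NP$.

\begin{theorem}\label{thm2}
For point sets $S$ on the line, it is NP-hard to distinguish $\cR^*(S)\le1.01$ from $\cR^*(S)\ge1.02$.
\end{theorem}

Kozma contrasts two barriers at the factor $2$: the computational one for a single value of $k$~\cite{HN79,HS85}, and the structural one for nested solutions. Theorem~\ref{thm2} shows that nesting is also a source of computational hardness. In general metrics this hardness reaches the full factor $2$.

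\begin{theorem}\label{thm3}
For general metrics $S$, it is NP-hard to distinguish $\cR^*(S)=1$ from $\cR^*(S)=2$, even if an optimal set of $k$ centers is given for every $k$, and $\OPT_k$ takes only three nonzero values.
\end{theorem}

In particular, in general metrics the price $2$ is attained exactly, by a finite input with three levels. The construction of~\cite{Koz26} on the line approaches it as the number of levels grows.

\paragraph{The role of the assumptions.}
The doubling assumption cannot be removed from Theorem~\ref{thm1} unless $P=NP$. Given a graph, put adjacent vertices at distance $1$ and all other pairs at distance $2$. An ordering that starts with a minimum dominating set has ratio $1$. The conclusion of the theorem would then approximate dominating set within $1+\eps$, which is NP-hard~\cite{RS97}. Our algorithm also uses that centers are input points, and we make no claim for the continuous problem.

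\paragraph{Related work.}
Incremental clustering was studied for $k$-median by Mettu and Plaxton~\cite{MP03}, by Chrobak, Kenyon, Noga and Young~\cite{CKNY08}, who also consider extra centers, and by Lin, Nagarajan, Rajaraman and Williamson~\cite{LNRW10}. These works bound the worst-case ratio, as do the results on the price of hierarchy~\cite{AR25}. We are not aware of an earlier approximation scheme that competes with the best incremental $k$-center solution of the given input.

For one radius, covering with $(1+\eps)$ times the optimal number of balls in fixed dimension goes back to the shifting technique of Hochbaum and Maass~\cite{HM85}. With exactly $k$ centers, approximation within some constant factor is already NP-hard in the plane~\cite{FG88}.

We use two known tools. Replacing the centers of a coarse solution by nearby centers of a finer one is the basic step in~\cite{CKNY08,LNRW10}. Cutting a doubling metric into balls of random radii appears in~\cite{GKL03,Tal04}. The additional difficulty here is that the problem must also be cut \emph{between scales}, with a small loss at every scale simultaneously. We do this by cutting different regions at different scales.

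\section{The lower bounds}\label{sec2}

We first treat general metrics, where three levels suffice. We then turn to the line, where the construction passes information through many levels.

\subsection{Three levels}\label{sec21}

With two levels, knowing the optimal solutions is enough to beat the factor $2$. Let $a<b$, and let $\phi$ be the golden ratio. If $\OPT_a\le\phi\OPT_b$, extend an optimal set of $a$ centers arbitrarily. Otherwise, replace each of its centers by the nearest point of an optimal set of $b$ centers, at cost at most $\OPT_a+\OPT_b<\phi\OPT_a$. Either way both ratios are at most $\phi$, matching the two-level example of~\cite{Koz26}.

To prove Theorem~\ref{thm3}, let $\Phi$ be a CNF formula in variables $y_1,\dots,y_m$. Add a new variable $y_0$, unnegated, to every clause. The graph $H$ has a triangle $\{a_j,y_j,\bar y_j\}$ for each $0\le j\le m$, and a vertex for each clause, adjacent to its literals. A \emph{selection} consists of exactly one vertex of each triangle. The selection $\{y_0,\dots,y_m\}$ dominates $H$. A dominating selection containing $\bar y_0$ exists if and only if $\Phi$ is satisfiable.

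Take a copy $H^1$ of $H$ with edges of length $1$ and a copy $H^2$ with edges of length $2$. Superscripts indicate the copy. Add nine points $c,u,x,v,w,z,h,h',e$ and the following edges:
\begin{itemize}[nosep]
\item of length $1$: the paths $c,u,x,\bar y_0^1$ and $v,w,z$;
\item of length $2$: from $v$ to $c,u,x$, from $\bar y_0^2$ to $w,z$, and from $h$ to $h'$ and to all of $H^1$;
\item of length $3$: from $c$ to every point not yet adjacent to it.
\end{itemize}
Let $S$ be the shortest-path metric. The points with no edge of length $1$ form the set $I=H^2\cup\{h,h',e\}$. Put $k_2=m+4$ and $k_3=|I|+m+3$.

\begin{lemma}
We have $\OPT_k=3$ for $k<k_2$, $\OPT_k=2$ for $k_2\le k<k_3$, and $\OPT_k=1$ for $k_3\le k<n$. Optimal solutions for all $k$ can be found in polynomial time.
\end{lemma}
\begin{proof}
The sets
$$\{c\},\qquad \{v,h,e,y_0^2,\dots,y_m^2\},\qquad I\cup\{u,w,y_0^1,\dots,y_m^1\}$$
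have sizes $1,k_2,k_3$ and costs $3,2,1$. The $k_2$ balls of radius $2$ around $c,h',e,a_0^2,\dots,a_m^2$ are pairwise disjoint. So are the $k_3$ balls of radius $1$ around $c,z,a_0^1,\dots,a_m^1$ and the points of $I$. As all distances are integers, the lemma follows.
\end{proof}

\begin{lemma}
If $\Phi$ is satisfiable, then $\cR^*(S)=1$. Otherwise $\cR^*(S)=2$.
\end{lemma}

Theorem~\ref{thm3} follows from these two lemmas.

\begin{proof}
Suppose that $Y$ is a dominating selection containing $\bar y_0$. Start with $c$. Then add $h,e$ and $Y^2$, which gives $k_2$ centers of cost $2$. Then add $w$, $Y^1$ and the rest of $I$, which gives $k_3$ centers of cost $1$. This ordering has ratio $1$.

Now let $\Phi$ be unsatisfiable, and suppose that some ordering has ratio below $2$. Its first $k_3$ points have cost $1$. They therefore consist of $I$, a selection of $H^1$, one of $c,u$, and one of $z,w$. If $c$ were among them, then $x$ could only be covered by $\bar y_0^1$, and we would have a dominating selection containing $\bar y_0$. Hence none of $c,x,v$ is among the first $k_3$ points.

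The first point $p$ has cost at most $5$. It is not $e$, since $d(e,h')=6$. From $d(p,e)=d(p,c)+3$ we get $p\in\{c,u,x,v\}$, and so $p=u$.

The first $k_2$ points have cost at most $3$. Apart from $c$, the balls of radius $3$ around $e$, $h'$ and $a_j^2$ are $\{e\}$, $\{h,h'\}$ and the $j$-th triangle of $H^2$. Thus these $k_2$ points are $u$, $e$, one of $h,h'$, and a selection of $H^2$. The ball of radius $3$ around $z$ is $\{z,w,v,c,\bar y_0^2\}$, so the selection contains $\bar y_0^2$. The ball of radius $3$ around a clause of $H^2$ contains only that clause, its literals and $c$, so the selection is dominating. This is a contradiction. Finally, $\cR^*(S)\le 2$ by~\cite{Gon85}.
\end{proof}

\subsection{Many levels on the line}\label{sec22}

Let $\Phi$ be a formula with clauses $1,\dots,m$, each having three occurrences of literals. A \emph{conflict} is a pair of occurrences of opposite literals. Number the conflicts $m+1,\dots,\ell$. The formula is satisfiable exactly if one can pick an occurrence from each clause without picking both members of a conflict. Put
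$$r_j=12^{-j},\qquad s_j=0.3\,r_j.$$
We call the radii $r_1>s_1>r_2>\dots>r_\ell>s_\ell$ \emph{levels}.

For each occurrence we build a \emph{gadget}, whose gaps shrink geometrically as in~\cite{Koz26}. If the occurrence lies in clause $i$, take points $p_{i+1},\dots,p_{\ell+2}$ with $p_{j+1}=p_j+3r_j$. Add
\begin{itemize}[nosep]
\item the points $p_j+r_j$ and $p_j+2r_j$, for $i<j\le\ell+1$;
\item the points $p_j+s_j$ and $p_j+2s_j$, for each conflict $j$ containing the occurrence;
\item the point $q=p_{i+1}-s_i$.
\end{itemize}
Let $z=p_{\ell+2}$ be the last point. For $i\le j\le \ell$, the points from $p_{j+1}$ to $z$ form the \emph{$j$-th tail}. Its length is positive and less than $3r_j/11<s_j$.

A \emph{$t$-cover} of a gadget is a subset of cost at most $t$. Its \emph{waste} is its size minus the size of a smallest $t$-cover.

\begin{claim}\label{claim}
A gadget of clause $i$ has the following properties.
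\begin{enumerate}[(a),nosep]
\item For each level $t$, no distance in the gadget lies in $(t,\,1.025\,t)$.
\item The only $s_i$-cover without waste is $\{p_{i+1}\}$.
\item For $i<j\le\ell$, an $r_j$-cover without waste that contains $p_j$ also contains $p_{j+1}$.
\item If the occurrence belongs to conflict $j$, every $s_j$-cover containing $p_j$ has positive waste.
\end{enumerate}
\end{claim}
\begin{proof}
Levels larger than $s_i$ exceed the diameter of the gadget. Every point of the $j$-th tail other than $p_{j+1}$ is at distance at least $s_{j+1}=0.025\,r_j$ from $p_{j+1}$. For $j=i$, this gives (a) at level $s_i$, and also (b).

Let $j>i$. Each point to the left of $p_j$ is at distance at least $3.6\,r_j$ from all others, so it belongs to every $r_j$-cover and every $s_j$-cover. Distances between points of $[p_j,p_{j+1}]$ are multiples of $0.1\,r_j$. Together with the facts about the tail, this gives (a).

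At level $r_j$, the interval $[p_j,z]$ needs exactly two centers. If one is $p_j$, the other must cover both $p_j+2r_j$ and $z$, so it is $p_{j+1}$. This proves (c).

At level $s_j$, the tail needs exactly one center. All other points must be centers, except in the triple $p_j,\,p_j+s_j,\,p_j+2s_j$ if it is present. This triple is farther than $s_j$ from all other points, and only its middle point covers it alone. This proves (d).
\end{proof}

Define the \emph{allowance} of a level by $b(r_j)=0$ for all $j$, $b(s_j)=2$ for $j\le m$, and $b(s_j)=1$ for $j>m$. A \emph{plan} specifies a $t$-cover of each gadget for each level $t$, such that the covers grow as $t$ decreases and the total waste at level $t$ is at most $b(t)$.

\begin{lemma}\label{lem:plan}
A plan exists if and only if $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Given a plan, one of the three gadgets of clause $i$ has no waste at level $s_i$. Pick its occurrence. By Claim~\ref{claim}(b) and (c), this gadget uses $p_j$ at level $r_j$, and hence at level $s_j$, for all $i<j\le\ell$. By (d), picking both members of conflict $j$ would cause waste $2$ at level $s_j$. So $\Phi$ is satisfiable.

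Conversely, pick one true occurrence from each clause. For a gadget of clause $i$, let $P_j$ be its set of points strictly to the left of $p_j$. Use the following covers.
$$\begin{array}{l|cccc}
 & t>s_i & t=s_i & t=r_j,\ j>i & t=s_j,\ j>i\\ \hline
\text{picked} & \{p_{i+1}\} & \{p_{i+1}\} & P_j\cup\{p_j,p_{j+1}\} & P_{j+1}\cup\{p_{j+1}\}\\
\text{not picked} & \{z\} & \{q,z\} & P_j\cup\{p_j+r_j,z\} & P_{j+1}\cup\{z\}
\end{array}$$
In the last column, if the occurrence belongs to conflict $j$, omit $p_j+2s_j$ in both rows and also $p_j$ in the second row. Each row is nested. An unpicked gadget wastes one center at level $s_i$, a picked gadget wastes one at level $s_j$ for each of its conflicts $j$, and there is no other waste.
\end{proof}

It remains to express the allowances by a ratio, and to make all other radii harmless. We use isolated pairs of points. A pair whose length lies in $(r,\mu r]$ needs two centers at radius $r$, but only one at radius $\mu r$.

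Let $\mu=1.01$, so that $1.02<\mu^2<1.025$. Choose a set $\Theta\subset(0,1)$ of $O(\ell)$ lengths such that
\begin{enumerate}[(i),nosep]
\item $\Theta$ avoids $(t,\mu^2t)$ for each level $t$, and
\item $\Theta$ meets $(r,\mu r]$ for each $r\in[r_{\ell+1},r_1)$ outside the intervals $[t,\mu t)$, where $t$ ranges over the levels.
\end{enumerate}
For example, take the levels, and fill the gaps between them with progressions of ratio $\mu$ starting at $\mu^2t$, and at $r_{\ell+1}$ for the lowest gap. Let $B$ be the total number of gadget points. Create $B$ pairs of each length in $\Theta$, and $b(t)$ pairs of length $\mu t$ for each level $t$.

Call the gadgets and pairs \emph{pieces}, and let $g$ be their number. Each has diameter below $1$. Place the $i$-th piece with its leftmost point at $1000^i$. The resulting set $S$ has polynomial encoding length. For $r\le1$, let $\nu(r)$ be the least number of centers of cost at most $r$. It is the sum of the corresponding numbers for the pieces.

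\begin{lemma}
If a plan exists, then $\cR^*(S)\le\mu$. Otherwise $\cR^*(S)\ge\mu^2$.
\end{lemma}

Together with Lemma~\ref{lem:plan}, this proves Theorem~\ref{thm2}.

\begin{proof}
Suppose an ordering has ratio below $\mu^2$. For a level $t$, its first $\nu(t)$ points have cost below $\mu^2t$. By Claim~\ref{claim}(a) they contain a $t$-cover of each gadget. By (i), the only pairs on which they can use fewer centers than an optimal solution of radius $t$ are the $b(t)$ pairs of length $\mu t$. The total waste is thus at most $b(t)$, and these prefixes form a plan.

Conversely, take a plan. For $0<r\le1$ define $F(r)\subseteq S$ as follows. On the gadgets, use the covers of the largest level $t\le r$, or all points if there is no such level. From each pair take the left point, and also the right point if the length exceeds $\mu r$. The sets $F(r)$ are nested, and $\cost(F(r))\le\mu r$.

We claim that $|F(r)|\le\nu(r)$. Compared with $\nu(r)$, we save one center for each pair with length in $(r,\mu r]$. If $r\ge r_1$ or $r<r_{\ell+1}$, the gadgets are covered optimally. If $r\in[t,\mu t)$ for a level $t$, we save at least $b(t)$, and by Claim~\ref{claim}(a) we lose at most $b(t)$ on the gadgets. In all other cases we save at least $B$ by (ii). This proves the claim.

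Order $S$ so that each $F(r)$ is a prefix. For $g\le k<n$, taking $r=\OPT_k$ gives $\ALG_k\le\mu\OPT_k$. The set $F(1)$ has one point in each piece. List these in the order $1,g,g-1,\dots,2$. For $k<g$ and $i=g-k+1$ we then have $\ALG_k\le1000^i$. Any $k$ centers miss one of the pieces $i,\dots,g$, or miss all of the pieces $1,\dots,i-1$. So $\OPT_k\ge1000^i-1000^{i-1}-1>1000^i/\mu$.
\end{proof}

\section{The approximation scheme}\label{sec3}

A \emph{target} is a pair $(k,r)$, where $k\ge1$ is an integer and $r>0$. An ordering \emph{meets} it if $\ALG_k\le r$. We prove the following more general statement.

\begin{theorem}\label{thm:targets}
Given $\eps>0$, a metric with doubling constant at most $\lambda$, and a list of targets, one can in deterministic time $f(\eps,\lambda)\cdot N^{O(1)}$ either conclude that no ordering meets all targets, or find an ordering with $\ALG_{\lfloor(1+\eps)k\rfloor}\le(1+\eps)r$ for every target $(k,r)$.
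\end{theorem}

We may assume that $\eps\le1/20$ is rational. It suffices to obtain the factor $1+2\eps$ for the number of centers and $1+7\eps$ for the radius. We call a quantity \emph{bounded} if it is at most a function of $\eps$, $\lambda$ and the auxiliary constants chosen below, all of which will depend only on $\eps$ and $\lambda$. We repeatedly use the packing property: a ball of radius $R\ge t$ contains at most $\lambda^{\lceil\log_2(2R/t)\rceil}$ points with pairwise distances greater than $t$.

Scale $S$ to diameter $1$, and let $d_{\min}$ be its smallest nonzero distance. Move each target radius to the nearest value in $[d_{\min}/2,1]$. This changes neither feasibility nor the validity of the output. From now on put
$$r_i=(1+\eps)^{-i}.$$
Round the target radii up to numbers of this form, and let $r_L$ be the smallest one. For each \emph{level} $i=0,\dots,L$, let $k_i$ be the smallest $k$ in a target of radius at most $r_i$. Then $k_0\le\dots\le k_L$, and an ordering that meets the original targets meets all $(k_i,r_i)$. Our task is to find sets
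\begin{equation}\label{eq:goal}
F_0\subseteq\dots\subseteq F_L\quad\text{with}\quad |F_i|\le(1+2\eps)k_i\quad\text{and}\quad\cost(F_i)\le(1+5\eps)r_i.
\end{equation}

Fix a farthest-point ordering, and let $V(t)$ be its shortest prefix of cost at most $t$. The points of $V(t)$ have pairwise distances greater than $t$. Put $V_i=V(\eps^2r_i)$ and $n_i=|V_i|$, and let $\pi_i$ map each point of $S$ to a nearest point of $V_i$. By the packing property, there is a bounded $\Lambda$ such that
\begin{equation}\label{eq:nets}
n_i\le n_{i+1}\le\Lambda n_i\qquad\text{and, if the targets are feasible,}\qquad n_i\le\Lambda k_i.
\end{equation}
If the last inequality fails for some $i$, we report infeasibility.

\subsection{Forgetting distant levels}\label{sec31}

We first replace nestedness by a condition that links only nearby levels. Let $T$ be the least integer with $(1+\eps)^{-T}\le\eps$.

A \emph{request} of level $i$ is a pair $(i,v)$ with $v\in V_i$. An \emph{assignment} gives each request a center $c(i,v)\in S$ within distance $r_i$ of $v$. Its \emph{load} at level $j$ is the size of the set
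$$A_j=\big\{\pi_j(c(i,v))\ :\ (i,v)\text{ is a request with } j-T\le i\le j\big\}.$$
Thus a center is paid for only until $T$ levels after its use.

If an ordering meets the targets, assign each $(i,v)$ to the nearest of its first $k_i$ points. Then $A_j$ lies in the image under $\pi_j$ of the first $k_j$ points, and the load at level $j$ is at most $k_j$. The next lemma gives the converse, up to a small loss in radius.

\begin{lemma}\label{lem:project}
From any assignment one can compute nested sets $F_0\subseteq\dots\subseteq F_L$ with $|F_i|\le|A_i|$ and $\cost(F_i)\le(1+5\eps)r_i$.
\end{lemma}
\begin{proof}
Put $F_{L+1}=S$. For $j=L,\dots,0$, form $F_j$ by taking, for each $a\in A_j$, one point of $F_{j+1}$ nearest to $a$. We bound the cost by downward induction.

Let $c=c(i,v)$ and $j^*=\min\{i+T,L\}$. For $i\le j\le j^*$ we have $\pi_j(c)\in A_j$, and hence
$$d(c,F_j)\le d(c,\pi_j(c))+d(\pi_j(c),F_{j+1})\le d(c,F_{j+1})+2\eps^2r_j.$$
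Since $c$ is an input point, $d(c,F_{j^*+1})\le\cost(F_{j^*+1})$. This is zero if $j^*=L$, and otherwise it is at most $2r_{i+T+1}\le2\eps r_i$ by induction. Summing the geometric series gives $d(c,F_i)\le2\eps r_i+2\eps(1+\eps)r_i$. Every point of $S$ is within $(1+\eps^2)r_i$ of some $c(i,v)$. So $\cost(F_i)\le(1+4\eps+3\eps^2)r_i\le(1+5\eps)r_i$.
\end{proof}

Define a graph $G$ on the requests. Distinct requests $(i,u)$ and $(j,v)$ with $i\le j$ are adjacent if
$$j\le i+T\qquad\text{and}\qquad d(u,v)\le4r_i.$$
If these two requests contribute the same point to some $A_h$, then $j\le h\le i+T$ and $d(u,v)\le r_i+r_j+2\eps^2r_h\le4r_i$, so they are adjacent. Loads therefore add up over the components of any induced subgraph of $G$.

\subsection{Cutting all levels at once}\label{sec32}

We would like to break $G$ into small components. Deleting $T$ consecutive levels at regular intervals would separate the scales, but would put the whole loss on a few budgets. We need a loss that is small at \emph{every} level.

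\begin{lemma}\label{lem:cut}
For every $\delta>0$ there is a bounded $M$ such that one can compute, in time $f(\eps,\lambda,\delta)\cdot N^{O(1)}$, a set $X$ of requests with the following properties. It contains at most $\delta n_i+M$ requests of each level $i$, and every component of $G-X$ has at most $M$ requests.
\end{lemma}
\begin{proof}
Choose integers $D\ge8$ and $Q>T$ such that $(1+\eps)^{-Q}\le1/8$ and
\begin{equation}\label{eq:DQ}
8\lambda^3\Big(\frac{1+\eps}{\eps D}+Q(1+\eps)^{-Q}\Big)\le\frac\delta2.
\end{equation}
\emph{Phase} $t$ consists of the levels $tQ,\dots,tQ+Q-1$. Put $R_t=D\,r_{tQ}$.

\medskip\noindent\emph{Cutting in space.}
Fix a phase $t$. To a request $(i,v)$ of this phase attach the weight $1/n_i$ and the \emph{test ball} of radius $b_i=4r_i+4R_{t+1}\le R_t$ around $v$. For each $z\in V(R_t)$ we choose a ball around $z$ with radius in $[R_t,2R_t]$. It \emph{splits} a request if it contains some, but not all, points of the test ball.

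For a uniformly random radius, this has probability at most $2b_i/R_t$. It is impossible unless $d(z,v)\le3R_t$, which holds for at most $\lambda^3$ points $z$. Each level has total weight $1$. Hence the expected split weights, summed over all $z$, are at most
$$\sum_{i\text{ in phase }t}\frac{2\lambda^3b_i}{R_t}\le\frac\delta2,$$
by~\eqref{eq:DQ}. Choose each radius deterministically so as to minimize the weight that it splits, and put all split requests into $X$. There are at most $\delta n_i/2$ of them at level $i$.

The chosen balls cover $S$. Assign each point to the first ball containing it, and call the nonempty classes the \emph{cells} of phase $t$. Each has diameter at most $4R_t$, and their number $m_t$ is at most $|V(R_t)|\le n_{tQ}$. A request $(i,v)$ of phase $t$ \emph{belongs} to the cell containing $v$. If it is not split, this cell contains its whole test ball.

Give each cell of phase $t+1$ a \emph{parent}, namely any cell of phase $t$ that it intersects. Phase $0$ has a single cell, so we obtain a tree. Consider an edge between unsplit requests $(i,u)$ and $(j,v)$, with $i\le j$ and $i$ in phase $t$. If $j$ is in the same phase, both requests belong to the same cell. Otherwise $j$ is one of the first $T$ levels of phase $t+1$. In that case the cell of $(j,v)$ lies in the test ball of $(i,u)$, so its parent is the cell of $(i,u)$.

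\medskip\noindent\emph{Cutting between phases.}
By the packing property, at most $M_1$ requests belong to any one cell, for a bounded $M_1$. Put $W=\lceil2M_1/\delta\rceil$. The \emph{profile} of a cell lists its numbers of descendants in each of the next $2W$ generations. All descendants of a cell of phase $t$ lie within distance $8R_t$ of any of its points. By packing, the entries of a profile are therefore bounded, and so is the number of profiles.

We now \emph{mark} cells, from the top down, starting with the root. Each marked cell receives a \emph{timer} $a\in\{W+1,\dots,2W\}$, and all its descendants exactly $a$ generations later are marked. Among the marked cells of one phase with one profile, we hand out the $W$ timer values in cyclic order.

Let us count the marked cells of a phase $t\ge1$. Let $e_a$ be the number of cells of phase $t$ that have a marked ancestor in phase $t-a$. Within each profile, at most a $1/W$ fraction of these ancestors, plus one, have timer $a$. Hence at most $e_a/W$ cells, plus a bounded number, are marked through timer $a$. Marks on a path of the tree are more than $W$ generations apart. So a cell has at most one marked ancestor in the phases $t-2W,\dots,t-W-1$, and
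$$\sum_{a=W+1}^{2W}e_a\le m_t.$$
Thus phase $t$ has at most $m_t/W+M_2$ marked cells, for a bounded $M_2\ge1$.

Add to $X$ all requests that belong to marked cells. At a level $i$ of phase $t$ this adds at most $M_1(m_t/W+M_2)\le\delta n_i/2+M_1M_2$ requests. By our description of the edges, the requests of a component of $G-X$ belong to a connected set of unmarked cells. Such a set spans fewer than $2W$ generations, so it has bounded size.
\end{proof}

\subsection{Sharing the budgets}\label{sec33}

The components now interact only through the budgets $k_j$, and each small component affects a bounded number of consecutive budgets. This allows dynamic programming over the levels.

\begin{proof}[Proof of Theorem~\ref{thm:targets}]
Apply Lemma~\ref{lem:cut} with $\delta=\eps/(2(T+1)\Lambda)$, and put $K=2(T+1)M/\eps$. Call a level $i$ \emph{early} if $k_i<K$. The early levels form an initial segment. Remove their requests from $X$, and assign each request $(i,v)$ that remains in $X$ to $v$ itself. These requests add nothing to the load of an early level. By~\eqref{eq:nets}, they add at most
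$$(T+1)(\delta\Lambda k_j+M)\le\eps k_j$$
to the load of any other level $j$. By Lemma~\ref{lem:project}, to obtain~\eqref{eq:goal} it is now enough to assign the requests of $G-X$ with load at most $(1+\eps)k_j$ at each level $j$. Recall that load $k_j$ is possible if the targets are feasible.

Let $\Gamma$ be the union of the components of $G-X$ that contain an early request. A shortest path from a request of $\Gamma$ to an early request has at most $M$ edges, since all its vertices but the last lie in one component from Lemma~\ref{lem:cut}. Thus $\Gamma$ extends at most $MT$ levels beyond the last early level. By~\eqref{eq:nets}, it has at most $\Lambda^{MT+1}K$ requests at each level.

The loads depend on a center $c=c(i,v)$ only through its \emph{signature}, the sequence of points $\pi_j(c)$ for $i\le j\le\min\{i+T,L\}$. By packing, each request has a bounded number of possible signatures, and we can list them by scanning $S$.

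Every component outside $\Gamma$ has at most $M$ requests. If its smallest level is $i$, it affects only the loads at levels $i,\dots,i+MT$. Its \emph{options} are the load vectors that it can produce on these levels. There are at most $U=(M+1)^{MT+1}$ options, and we find them by trying all signatures. Two such components have the same \emph{type} if they have the same smallest level and the same options. The number of types per level is bounded.

Put $\gamma=\eps/(UM(MT+1)\Lambda)$. For a type with $m$ components, a \emph{rounded choice} gives each option to a number of components divisible by $\lceil\gamma m\rceil$, and gives one fixed default option to all remaining components. Only these numbers matter, so there are at most $(1+1/\gamma)^U$ rounded choices.

Any choice of options becomes a rounded one after changing at most $U(\lceil\gamma m\rceil-1)\le U\gamma m$ components of the type. Each change raises a load by at most $M$. At most $(MT+1)n_j\le(MT+1)\Lambda k_j$ components have their smallest level in $j-MT,\dots,j$. Rounding all types therefore raises the load at level $j$ by at most $\eps k_j$. So if the targets are feasible, load $(1+\eps)k_j$ at all levels is possible with rounded choices.

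A \emph{decision} at level $i$ consists of signatures for the requests of $\Gamma$ at level $i$, and rounded choices for the types with smallest level $i$. There is a bounded number of decisions per level. The load at level $j$ is determined by the decisions at levels $j-MT,\dots,j$. A dynamic program that remembers the last $MT$ decisions thus has a bounded number of states per level. It finds a sequence of decisions with all loads at most $(1+\eps)k_j$ whenever one exists. If there is none, the targets are infeasible. Since $L=O(N/\eps)$, the running time is as stated.
\end{proof}

To deduce Theorem~\ref{thm1}, we would like to use the targets $(k,\cR^*(S)\OPT_k)$. The values $\OPT_k$ are hard to compute, so we replace them by upper estimates.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Run the algorithm of Theorem~\ref{thm:targets} on each single target $(k,r)$, where $k<n$ and $r$ is a nonzero distance in $S$. For $k<n$, let $u_k$ be the least cost of a prefix of length $k$ among the orderings returned. Then $u_k\ge\OPT_k$. The run with target $(k,\OPT_k)$ shows that
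$$u_{k'}\le(1+\eps)\OPT_k\qquad\text{for } k'=\lfloor(1+\eps)k\rfloor,\text{ provided } k'<n.$$

Next, for $\rho=1,\,1+\eps,\,(1+\eps)^2,\dots$, run the algorithm on the list of all targets $(k,\rho u_k)$ with $k<n$, until it returns an ordering. This list is feasible once $\rho\ge\cR^*(S)$. We therefore stop with $\rho\le(1+\eps)\cR^*(S)\le2(1+\eps)$. If $k'<n$, the ordering satisfies
$$\ALG_{\lfloor(1+\eps)^2k\rfloor}\le\ALG_{\lfloor(1+\eps)k'\rfloor}\le(1+\eps)\rho\,u_{k'}\le(1+\eps)^3\,\cR^*(S)\OPT_k.$$
If $k'\ge n$, the left side is zero. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec4}

In bounded doubling dimension, the price of incrementality of each input can be matched in polynomial time, up to arbitrarily small relative losses in the radius and in the number of centers. Unless $P=NP$, neither the bound on the dimension nor the loss in the number of centers can be dropped.

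The factor $2$ in Theorem~\ref{thm3} is best possible, but our result for the line is not tight. With exactly $k$ centers, we only know that the best polynomial-time factor for approximating $\cR^*(S)$ on the line lies between about $1.01$ and $2$, assuming $P\ne NP$. The function $f$ in Theorem~\ref{thm1} is very large, and the scheme is not meant to be practical. We also do not determine the worst-case ratio when $\alpha k$ centers are allowed, nor do we address the approximability of a single level in the Euclidean plane, a question recalled in~\cite{Koz26}.

\end{document}
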